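# A Cube-Root Lower Bound on the Number of Newton Systems in Randomized Algorithms for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehrotra-type predictor-corrector algorithms attain the $O(\sqrt nL)$ iteration bound for linear programming by solving several Newton systems per iteration. We ask how much can be gained from any other use of such systems. We consider all algorithms that access the constraint matrix only through Newton systems and matrix-vector products. They may use arbitrary positive definite scalings, arbitrary right-hand sides, randomization, exact real arithmetic and unlimited further computation. For every $\varepsilon>0$, such an algorithm needs $n^{1/3-\varepsilon}$ systems in the worst case to reach an inverse-polynomial duality gap, even from an exactly centered point. If each system may have $n^a$ right-hand sides, where $0\le a<1$, it needs $n^{(1-a)/3-\varepsilon}$ systems. No neighborhood or step-size rule is assumed. The exponent does not match the upper bound $1/2$.

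**Key words:** linear programming, interior point methods, Mehrotra-type predictor-corrector algorithm, randomized algorithms, complexity lower bound.

## 0 Introduction

Consider the primal-dual pair
$$(\mathrm P)\ \min c^Tx,\ \ Ax=b,\ x\ge0;\qquad(\mathrm D)\ \max b^Ty,\ \ A^Ty+s=c,\ s\ge0,\tag1$$
where $A\in\mathbb R^{m\times n}$ has rank $m$. Its central path consists of the feasible points with $xs=\mu e$, $\mu>0$. Interior point methods obtain their directions from Newton systems
$$A\Delta x=r_p,\qquad A^T\Delta y+\Delta s=r_d,\qquad\Delta x+H\Delta s=r_c,\tag2$$
where $H$ is positive definite, usually $H=\operatorname{diag}(x/s)$.

Liu and Wu [1] combine the two directions of Ai and Zhang [2] with a Mehrotra-type corrector [3]. Their algorithm solves three systems (2) per iteration and needs $O(\sqrt nL)$ iterations in a wide neighborhood. Observed iteration counts of Mehrotra-type codes grow far more slowly. One may therefore hope that better correctors, larger subspace searches or other scalings give a nearly dimension-free bound. Randomization should be allowed too, since Lee and Sidford [4] use random right-hand sides to compute their weights.

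To cover these possibilities, we give an algorithm $b$, $c$ and a starting point, and let it access $A$ only by **calls**. A call specifies a square linear system
$$E\,(\Delta x,\Delta y,A\Delta x,A^T\Delta y)=f\tag3$$
in the unknowns $(\Delta x,\Delta y)$, with one or more right-hand sides $f$. The system must be nonsingular for every $A$ of rank $m$. The answer consists of the exact solutions and their products with $A$ and $A^T$. Every system (2) is a call after eliminating $\Delta s$, and so is a matrix-vector product. Calls and output may be arbitrary measurable functions of earlier answers and of random numbers.

The classical lower bounds concern particular classes of methods. Todd and Ye [5] obtain $\Omega(n^{1/3})$ iterations for long-step methods that combine the affine-scaling and centering directions. Redundant Klee-Minty cubes [6] give nearly $\sqrt n$ iterations for methods that follow the central path closely. The examples of [7] cover wide neighborhoods, but at accuracies far smaller than inverse polynomial. Lower bounds for matrix-vector products [8, 9] do not apply here, because one call solves a linear system exactly. The recent long-step method of [10] has logarithmically many iterations, but forms a whole projection matrix in each of them.

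We prove that every randomized algorithm with at most $n^a$ right-hand sides per call needs $n^{(1-a)/3-\varepsilon}$ calls to reach the gap $n^{-K}$, where $K$ depends only on $a$ and $\varepsilon$ (Theorem 2). Thus the Todd-Ye exponent holds, at inverse-polynomial accuracy, for all algorithms of this kind.

Our linear programs evaluate a chain of $T$ table look-ups, as in pointer chasing [11]. The tables are hidden in noisy blocks of $A$. Section 1 keeps the errors along the chain bounded using about $T^2$ tables, each of size about $T$ when $a=0$. Section 2 shows that a call advances by at most one link.

Spot checks of encoded states come from Feige and Kilian [12], and related linear programs appear in [13]. We also use local distributions [14], linear programming decoding [15], and secret sharing against low-degree polynomials [16]. The determinant weight in Lemma 5 is of the kind found in the Kac-Rice formula.

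Notation: $e$ is the all-ones vector, $e_i$ a unit vector, and $\|\cdot\|$ the Euclidean or spectral norm. Logarithms are to base 2. Asymptotic notation refers to $k\to\infty$, with constants depending only on the integers $R,R_1$ below, and $\tilde O$ hides powers of $\log k$. A quantity is *negligible* if it is $k^{-\omega(1)}$, uniformly over algorithms.

## 1 A random family of linear programs

Fix integers $R\ge100$ and $R_1\ge0$. Put $d=R+R_1+100$, $\beta=100/d$ and $M=2d^3$, and fix a power of two $N\ge10^d$. For a large power $q$ of $N$, set
$$\rho=q^M,\quad T=\rho^R,\quad k=\rho^d=N^r,\quad\ell=d\log k,\quad C=\log k,\quad\Gamma=\sqrt{Td\ell k}\,\log k,\quad\kappa=\tfrac12\rho^{1/d}.\tag4$$
A *state* is an element of $\mathbb F_2^\ell$. It consists of $d$ *addresses* of $\log k$ bits each.

A Hamming ball of radius $N/10$ in $\mathbb F_2^N$ has at most $2^{0.47N}$ points. By the Gilbert-Varshamov bound, there is a linear code $\mathcal C_0$ of dimension $N/2$ whose dual distance exceeds $N/10$. By counting, some coset $\mathcal C_1$ has distance greater than $N/10$ from $\mathcal C_0$.

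To encode a bit $\sigma$, put it at the root of an $N$-ary tree of depth $r$. Recursively and independently, give the children of a node with bit $\sigma'$ a uniform word of $\mathcal C_{\sigma'}$. Encode a state by $\ell$ independent trees. Writing the leaf bits $0,1$ as $+1,-1$ gives a *codeword* $\psi\in\{\pm1\}^{\ell k}$, and the state is its *secret*. Put
$$D=(N/10)^r\ge k/\rho=k^{1-\beta/100}.$$

**Lemma 1.** (i) The expectation of a polynomial in $\psi$ of degree less than $D$ does not depend on the secret.

(ii) For every secret, $\mathbf E e^{u^T\psi}\le e^{N\|u\|^2/2}$. For an orthogonal projection $P$ of rank $j$,
$$\Pr[\|P\psi\|^2\ge4N(j+t)]\le e^{-t}.$$
The same bounds hold for a standard Gaussian vector.

*Proof.* (i) We show by induction that fewer than $(N/10)^i$ leaves of a tree of depth $i$ have a joint law independent of the root bit. Fewer than $N/10$ subtrees contain $(N/10)^{i-1}$ or more of these leaves. The root bits of those subtrees are jointly uniform, by the dual distance. In every other subtree, the law of the chosen leaves does not depend on its root bit. This proves the claim, and (i) follows monomial by monomial.

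(ii) Given all internal bits, the groups of $N$ sibling leaves are independent, have mean zero and have norm $\sqrt N$. Hoeffding's lemma gives the first bound. For a standard Gaussian $g$,
$$\mathbf Ee^{\|P\psi\|^2/4N}=\mathbf Ee^{(Pg)^T\psi/\sqrt{2N}}\le\mathbf Ee^{\|Pg\|^2/4}=2^{j/2}.$$
Apply Markov's inequality. ∎

We also need a test for equality of states. Since $\ell=d^2M\log q$, a state $z$ is a $d^2\times M$ matrix over $\mathbb F_q$. Encode its columns by a Reed-Solomon code of length $M$. In the resulting $M\times M$ matrix $\hat z$, each nonzero column has at least $M-d^2$ nonzero entries. For $u\in\mathbb F_q^M$ define
$$h_u(z)=\Big(\sum_{j=1}^M\hat z_{ij}u_i^{j-1}\Big)_{i\le M},\qquad\varphi(z)=\rho^{-1}\sum_u\mathbf 1[h_u(z)=0],\qquad G=\varphi^8.$$
The *views* of $z$ are the rows of $\hat z$, the columns of $\hat z$, and the vectors $h_u(z)$. There are at most $2\rho$ views. Each is $\mathbb F_2$-linear and takes at most $\rho$ values.

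A real function of several states is *$j$-local* if it depends on at most $j$ views of them. Let $\mathcal P_j$ be the cone of sums of nonnegative $j$-local functions. These cones are invariant under translation of the states, and $\mathcal P_i\mathcal P_j\subseteq\mathcal P_{i+j}$.

**Lemma 2.** Let $w$ be a bit of $z$, or the indicator that a given view is nonzero. Let $|z|$ be the number of nonzero bits. For large $q$,
$$\begin{gathered}G,\quad1-G,\quad8M|z|-(1-G)\ \in\mathcal P_8,\\w(\rho^{-7}-G),\quad2(1-G)-w,\quad(1-G)(\kappa/\rho-\varphi)\ \in\mathcal P_{12},\\(1-G)(\rho^{-7}-G)\in\mathcal P_{19}.\end{gathered}\tag5$$

*Proof.* We first show that $w(\kappa/\rho-\varphi)\in\mathcal P_5$. Write $\varphi=\prod_i\varphi_i$, where $\varphi_i$ is the fraction of $\mathbb F_q$ on which the polynomial of row $i$ vanishes. Let $I$ indicate that a given column has a given nonzero value. Put $t_i=M/q$ where this value is nonzero, and $t_i=1$ elsewhere. Then
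$$\prod_it_i\le M^M\rho^{1/(2d)-1}\le\kappa/\rho,$$
$$I\Big(\prod_it_i-\varphi\Big)=\sum_i\Big(\prod_{j<i}\varphi_j\Big)\,I(t_i-\varphi_i)\prod_{j>i}t_j.$$
The product $\prod_{j<i}\varphi_j$ is an average of indicators that the first $i-1$ entries of $h_u$ vanish, so it lies in $\mathcal P_1$. The function $I(t_i-\varphi_i)$ is nonnegative and 2-local. Hence $I(\kappa/\rho-\varphi)\in\mathcal P_3$, which settles bits and columns. A given nonzero row forces a particular column to be nonzero. A given nonzero value of $h_u$ forces a particular row to be nonzero. Each of these implications costs one more view, so the claim follows.

Averaging over the views $h_u$ gives $(1-\varphi)(\kappa/\rho-\varphi)\in\mathcal P_5$. Now use $\varphi,1-\varphi\in\mathcal P_1$, the bound $(\kappa/\rho)^8\le\rho^{-7}$, the factorization of a difference of eighth powers, and
$$2(1-G)-w=2(1-w)(1-G)+2w(\rho^{-7}-G)+(1-2\rho^{-7})w.$$
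These give every assertion except the one containing $|z|$. For that one, note that
$$\mathbf 1[h_u(z)\ne0]\le\sum_i\mathbf 1[h_u(z)_i\ne0]\le\sum_{i,j}\mathbf 1[\hat z_{ij}\ne0]\le M|z|,$$
with all differences in $\mathcal P_1$, and that $8(1-\varphi)-(1-G)=(1-\varphi)\sum_{j<8}(1-\varphi^j)\in\mathcal P_8$. ∎

We now build a homogeneous system of linear inequalities. An equation counts as two inequalities.

**Construction 1.**

**Step 0 (gates).** A gate has $d$ data matrices of size $\ell k\times k$, called *blocks*. Its variables include a mass $\nu$, $\ell$ inputs, $\ell$ outputs, and a number $\zeta$ with $|\zeta|\le\Gamma\nu$. To *tie* a list of variables by a set of 0-1 vectors means to require the list to be a nonnegative combination of these vectors, with new weight variables summing to $\nu$.

For the $i$th block $Y$, tie the inputs of the $i$th address by $\{0,1\}^{\log k}$, and call the weights $p\in\mathbb R^k$. Introduce a variable for every node of $\ell$ encoding trees. Tie each internal node and its children by $\{(\sigma,w):w\in\mathcal C_\sigma\}$. With $\hat y$ the vector of leaves, introduce $y^+,y^-$ and require
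$$y^+-y^-=Yp,\qquad y^+\ge\nu e-\hat y,\qquad y^-\ge\hat y.\tag6$$
Tie each output and the corresponding $d$ roots by the relation that the output is their sum modulo 2. Require $\zeta$ to equal the sum over the blocks of $e^T(y^++y^-)-C\ell k\nu$.

**Step 1 (modules).** A module of level $i\le R$ covers $\rho^i$ consecutive steps among $0,\dots,T-1$. It has formal states $\xi_0,\xi_1$ if $i=0$, and $\xi_0,\dots,\xi_\rho$ otherwise. It has a linear functional $\mathcal E$ on the span of the 30-local functions of these states. The values of $\mathcal E$ on the 30-local characters, which form a basis, are variables. Require $\mathcal E[I]\ge0$ whenever $I$ indicates that at most 30 given views have given values. The module has mass $\nu=\mathcal E[1]$ and a variable $\zeta$ with $|\zeta|\le\Gamma\nu$.

**Step 2 (level 0).** For $u=(u^1,\dots,u^8)\in(\mathbb F_q^M)^8$, write $h_u=(h_{u^1},\dots,h_{u^8})$. For every $u$ and every $\lambda\in(\mathbb F_q^M)^8$, attach a new gate as a child. With $I=\mathbf 1[h_u(\xi_0)=\lambda]$, require its mass, inputs and outputs to be $\mathcal E[I]$, $\mathcal E[I\xi_0]$ and $\mathcal E[I\xi_1]$. Require $\zeta=\rho^{-8}\sum_{u,\lambda}\zeta_{u,\lambda}$.

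**Step 3 (level $i+1$).** Identify $\mathbb F_q^M$ with $\{0,\dots,\rho-1\}$. For every $u,\lambda\in\mathbb F_q^M$, attach a new child module of level $i$, covering the $u$th group of $\rho^i$ steps. For every 16-local character $\chi$ of two states, require
$$\mathcal E_{u,\lambda}[\chi(\text{first state},\text{last state})]=\mathcal E\big[\mathbf 1[h_u(\xi_0)=\lambda]\,\chi(\xi_u,\xi_{u+1})\big].\tag7$$
Require $\zeta=\sum_{u,\lambda}\zeta_{u,\lambda}$.

**Step 4 (root).** Take one module of level $R$ with all its descendants. Call its mass $y_0$ and require $\mathcal E[1-G(\xi_0)]\le0$. Let $\operatorname{out}(y)$ be the value of $\mathcal E$ on the first bit of $\xi_\rho$.

**Step 5 (random data).** Let $\pi_0=0$, and let $\pi_1,\dots,\pi_T$ be independent uniform states. The root is *active*. A child $(u,\lambda)$ of an active module beginning at step $j$ is active if $\lambda=h_u(\pi_j)$. Thus step $j$ has $B=\rho^8$ active gates, determined by $\pi_0,\dots,\pi_j$. In any gate of step $j$, the addresses of $\pi_j$ select one *addressed column* in each block.

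Give every column of every block an independent uniform secret, subject to the following condition:
$$\text{in each active gate of step }j,\text{ the }d\text{ addressed secrets sum to }\pi_{j+1}.\tag8$$
Set each column to $C\psi+g$, where $\psi$ is a fresh encoding of its secret and $g$ is fresh standard Gaussian noise.

For an active gate, let $\zeta^*$ be the sum of $\psi^Tg$ over its addressed columns. For an active module, define $\zeta^*$ from its active children by the average in Step 2 or the sum in Step 3. Given the states and codewords, each $\zeta^*$ is a centered Gaussian of variance at most $Td\ell k$. Hence, except with negligible probability,
$$\text{all noise entries have modulus at most }C/2,\quad\text{and all }|\zeta^*|\le\Gamma.\tag9$$

For linear forms, write $L\lesssim L'$ if $L(y)\le L'(y)+k^{O(1)}v$ whenever $v\ge0$ and $y$ violates each constraint by at most $v$. Such inequalities may be added with polynomially bounded total weight.

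A nonzero indicator in Step 1 has mean at least $\rho^{-30}$. Consequently $\mathcal E[f]\gtrsim0$ for every polynomially bounded $f\in\mathcal P_{30}$. Also $G$ is an average of characters, so (7) transfers the functions used below with error $O(v)$.

If a gate variable $t$ has intended bit 0, its *error* is $t$. If the intended bit is 1, its error is $\nu-t$. The error of a list is the sum of its errors.

**Lemma 3.** Assume (9). An active gate of step $j$ has a solution with $\nu=1$, inputs $\pi_j$, outputs $\pi_{j+1}$ and $\zeta=\zeta^*$. Relative to these intended bits,
$$2D\operatorname{err}(\text{outputs})\lesssim\zeta-\zeta^*\nu+3C\ell k\operatorname{err}(\text{inputs}).\tag{10}$$

*Proof.* For the solution, concentrate $p$ on the addressed column and use its encoding trees. Let $y^\pm$ be the positive and negative parts of this column. Its signs are those of $\psi$, and its entries have modulus at least 1. So (6) holds and $\zeta=\zeta^*$.

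For (10), consider one block, with addressed column $Ye_i=C\psi+g$. The address tie gives $\nu-p_i\lesssim\operatorname{err}(\text{address})$. All entries of $Y^T\psi$ have modulus at most $\frac32C\ell k$. Therefore
$$\psi^TYp\gtrsim(C\ell k+\psi^Tg)\nu-3C\ell k\operatorname{err}(\text{address}).$$
By (6),
$$2\operatorname{err}(\text{leaves})\lesssim e^T(y^++y^-)-\psi^TYp.$$
Words in different cosets differ in more than $N/10$ places. Hence $\operatorname{err}(\text{node})\lesssim(10/N)\operatorname{err}(\text{children})$, and so $D\operatorname{err}(\text{roots})\lesssim\operatorname{err}(\text{leaves})$. The parity ties bound the output error by the total root error. Summing over the blocks gives (10). ∎

In an active module, let $z_u$ be the difference between $\xi_u$ and the state $\pi_j$ at the corresponding time. Put $G_u=G(z_u)$ and
$$U=\mathcal E[1-G_0],\qquad V=\mathcal E[G_0(1-G_{\rm last})].$$
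Thus $U$ measures the mass that enters the module with a wrong state, and $V$ the mass that becomes wrong inside it.

**Lemma 4.** Assume (9), and put $\delta_i=\rho^{-4+i/d}$ and $K_0=4M/D$. Every active module of level $i$ satisfies
$$2^{-i}V\lesssim\delta_iU+K_0(\zeta-\zeta^*\nu).\tag{11}$$

*Proof.* Since $T\le k\rho^{-100}$, we have $K_0\Gamma=\tilde O(\rho^{-49})$ and $K_0k=O(\rho)$. Write $I_u=\mathbf 1[h_u(z_0)=0]$, and attach the subscript $u$ to the quantities $\nu,\zeta,\zeta^*,U,V$ of the active child with index $u$. The bounds on the other children and on $\zeta_u^*$ give
$$\zeta_u-\zeta_u^*\nu_u\lesssim\sum_\lambda\zeta_{u,\lambda}-\zeta_u^*\nu+2\Gamma\,\mathcal E[1-I_u].\tag{12}$$

At level 0, the average of $I_u$ is $G_0$. Averaging (10) and using (12) gives
$$2D\,\mathcal E[G_0|z_1|]\lesssim\zeta-\zeta^*\nu+2\Gamma U+3C\ell k\,\mathcal E[G_0|z_0|].$$
By (5), $V\lesssim8M\mathcal E[G_0|z_1|]$ and $\mathcal E[G_0|z_0|]\lesssim2\ell\rho^{-7}U$. The resulting coefficient of $U$ is $\tilde O(\rho^{-6})\le\delta_0$.

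Now take a module of level $i+1$. In each of the following inequalities the difference lies in $\mathcal P_{30}$, and in the second it lies in $\mathcal P_{12}$:
$$\begin{aligned}G_0(1-G_{u+1})&\le G_0(1-G_u)+G_0G_u(1-G_{u+1}),\\G_0&\le I_u+\rho^{-7}(1-I_u),\\I_u(1-G_u)&\le G_0(1-G_u)+I_u(1-G_0).\end{aligned}\tag{13}$$
Indeed, the three differences are
$$G_0(1-G_u)G_{u+1},\qquad I_u(1-G_0)+(1-I_u)(\rho^{-7}-G_0),$$
$$(1-I_u)G_0(1-G_u)+I_u(1-G_0)G_u.$$

Put $S_u=\mathcal E[G_0(1-G_u)]$. By (5), $S_0\lesssim\rho^{-7}U$ and $\mathcal E[1-I_u]\lesssim2U$. Multiply the second line of (13) by $G_u(1-G_{u+1})$. This factor and its complement to 1 both lie in $\mathcal P_{16}$. With the first line and (7), we obtain
$$S_{u+1}\lesssim S_u+V_u+2\rho^{-7}U.$$
Hence $S_u\lesssim S:=\sum_{u'}V_{u'}+3\rho^{-6}U$ for all $u\le\rho$. In particular $V\lesssim S$.

Since $\sum_uI_u=\rho\varphi(z_0)$, the third line of (13) and (5) give $\sum_uU_u\lesssim\rho S+\kappa U$. Summing (11) over the active children and using (12) yields
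$$2^{-i}S\lesssim\delta_i\rho S+(\delta_i\kappa+3\rho^{-6}+4\rho K_0\Gamma)U+K_0(\zeta-\zeta^*\nu).$$
Here $\delta_i\rho\le\rho^{-2}\le2^{-i-1}$, and the coefficient of $U$ is at most $2\kappa\delta_i=\delta_{i+1}$. As $S,U\gtrsim0$, this proves (11). ∎

Let $\bar\pi$ be the first bit of $\pi_T$. At the root, $U\lesssim0$ and $V\lesssim2^{R+1}K_0\Gamma y_0\lesssim y_0/20$. By (5), the value of $\mathcal E$ on the first bit of $z_\rho$ is $\lesssim2(U+V)$. So there is a constant $c_0$ such that, under (9), violations of at most $v$ imply
$$\operatorname{out}(y)\le(\bar\pi+0.1)y_0+k^{c_0}v.\tag{14}$$

Write the constraints of Construction 1 as $L_i(y)\ge0$, and put $K_1=k^{c_0+2}$. Define the dual constraints $e-A^Ty\ge0$ to be
$$\begin{gathered}1-y_0+L_i(y)/k^2\ge0,\qquad1-L_i(y)/k^2\ge0\qquad\text{for all }i,\\1\pm y_j/k^2\ge0\quad\text{for all variables }y_j,\\1-\operatorname{out}(y)/K_1\ge0,\qquad1-y_0\ge0.\end{gathered}\tag{15}$$
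There are $T^2\rho^{16}$ gates of size $O(\ell k)$, and at most $2T^2$ modules of size $O(\rho^{90})$. Thus (15) has at most $\rho^{3R+R_1+117}$ inequalities. For any $n$ at least this large, repeat the last inequality until there are $n$. Set $c=e$ and $b=Ae$.

**Theorem 1.** For all real values of the blocks, $A$ has full row rank and $(x,y,s)=(e,0,e)$ lies on the central path. Moreover
$$b^Ty=n_1y_0+\operatorname{out}(y)/K_1$$
for a fixed integer $n_1\ge1$, so $b$ does not depend on the blocks. For the data of Step 5, under (9), the optimal value lies in
$$[\,n_1+\bar\pi/K_1,\ \ n_1+(\bar\pi+0.1)/K_1\,].$$

*Proof.* The second line of (15) gives the rank. Feasibility and centrality of $(e,0,e)$ follow from $c=e$ and $b=Ae$. Summing (15) gives the formula for $b$.

Let each active module evaluate functions at the true states, use Lemma 3 in the active gates, and set all other variables to zero. This solves Construction 1, with all variables and all $L_i$ at most $k^2$ in modulus. The point satisfies (15) and has value $n_1+\bar\pi/K_1$.

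Conversely, a solution of (15) has $y_0\le1$ and violations at most $k^2(1-y_0)$. By (14),
$$b^Ty\le n_1y_0+(1-y_0)+(\bar\pi+0.1)/K_1\le n_1+(\bar\pi+0.1)/K_1.\qquad∎$$

## 2 The complexity lower bound

We use three standard facts.

* **(F1)** For $b_0,S\ge1$, some polynomial of degree $O(\sqrt{\max(b_0,S)\,S})$ approximates $e^{-t}$ on $[0,b_0]$ within $e^{-S}$ [17].
* **(F2)** A polynomial $f$ of degree $j$ in Gaussian variables satisfies $\|f\|_{L^4}\le3^{j/2}\|f\|_{L^2}$ [18]. By Hölder's inequality, $\|f\|_{L^2}\le3^j\|f\|_{L^1}$.
* **(F3)** For $j\le m_0$, the singular values of an $m_0\times j$ standard Gaussian matrix lie within $O(\sqrt j)$ of $\sqrt{m_0}$, except with probability $2e^{-j}$ [19].

Fix a deterministic algorithm making $T-1$ calls, with at most $\rho^{R_1}$ right-hand sides each. It solves at most $Q=\rho^{R+R_1}=k^{1-\beta}$ single systems.

Let $X$ be the collection of all blocks and write $\omega=(\Delta x,\Delta y)$. The blocks occur only in (6). So $A\Delta x$ and $A^T\Delta y$ are known linear functions of $\omega$ and of a list $X[\omega]$, which contains two vectors $Yw$ and $Y^Tw'$ for each block $Y$. Here $w,w'$ are known linear functions of $\omega$, depending on the block. Each system has the form
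$$E_1\omega+E_2X[\omega]=f,\tag{16}$$
and it is nonsingular for every $X$ by Theorem 1.

We strengthen each answer to $(\omega,X[\omega])$, and call the list of answers the *transcript*. For a block, let $P$ and $P'$ be the orthogonal projections onto the spans of its vectors $w$ and $w'$ so far. The data consistent with the transcript form an affine space $\mathcal F$. In each block, its directions are the matrices $(I-P')Z(I-P)$.

Because $\omega$ depends on $X$, an answer reveals more than membership in $\mathcal F$. The next lemma describes the extra information.

**Lemma 5.** Let $X$ have density $\phi$. Given the transcript, its density on $\mathcal F$ is almost surely proportional to $\phi J$, where $J$ is a positive polynomial that does not depend on $\phi$. On any affine family in $\mathcal F$ obtained by adding $g\hat e^T$ to one block, with $\hat e$ fixed, $J$ has degree at most $2Q$ in $g$.

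*Proof.* Condition on the earlier answers. This fixes the current space $\mathcal F$ and the next single system. It suffices to show that this system contributes a positive polynomial factor of degree at most 2 on such families.

The answer $\Phi(X)=(\omega,\eta)$, where $\eta=X[\omega]$, is a smooth rational function on $\mathcal F$. Its level sets are $X+\mathcal K(\omega)$, where
$$\mathcal K(\omega)=\{Z\in\mathcal F-\mathcal F:Z[\omega]=0\}.$$
Differentiating (16) shows that $\mathcal K(\omega)$ is also the kernel of $d\Phi$. Its dimension is minimal on an open set of full measure, which is a union of level sets.

Through a point of this set, take a small disc $\Sigma$ complementary to $\mathcal K$, on which $\Phi$ is an injective immersion. Choose a smooth orthonormal frame of $\mathcal K$ along $\Sigma$. The level sets meeting $\Sigma$ are then parametrized injectively by a point of $\Sigma$ and coordinates in that frame.

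Let $(\delta\omega,\delta\eta)=d\Phi(\delta)$ for a tangent vector $\delta$ of $\Sigma$. Differentiating $X[\omega]=\eta$ shows that the resulting displacement of $X$ satisfies $\delta X[\omega]=\delta\eta-X[\delta\omega]$. The map $Z\mapsto Z[\omega]$ is injective modulo $\mathcal K(\omega)$ and is the same all along a level set. Up to a factor constant on that level set, the Jacobian of the parametrization is therefore the determinant of
$$\delta\longmapsto\delta\eta-X[\delta\omega],\tag{17}$$
viewed as a map into the range of $Z\mapsto Z[\omega]$.

If (17) vanishes at $\delta$, then $E_1\delta\omega+E_2X[\delta\omega]=0$. Hence $\delta\omega=0$, $\delta\eta=0$ and $\delta=0$. So the determinant has constant sign on the level set, and the parametrization is a diffeomorphism onto an open set. Countably many such open sets cover almost all of $\mathcal F$. Change of variables gives the asserted form of the conditional density.

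Finally, adding $g\hat e^T$ to a block subtracts $(g\,\hat e^T\delta w,\ \hat e\,g^T\delta w')$ from (17). This perturbation is linear in $g$ and has rank at most 2. So the determinant has degree at most 2 in $g$. ∎

**Lemma 6.** Let $\beta/20\le\alpha\le\beta/6$ and $h=k^{1-\alpha}$. Let $W\subseteq\mathbb R^{\ell k}$ have codimension at most $h$. Let $J>0$ be a polynomial on $W$ of degree at most $h$, and let $\|\theta\|^2\le h$ and $0\le\lambda\le1$. Weight a codeword $\psi$ and a vector $g\in W$ by
$$\Pr[\psi\mid\text{secret }\sigma]\;\exp\big(C(\theta+\lambda g)^T\psi-\|g\|^2/2\big)\,J(g).\tag{18}$$

(i) The total weights for any two secrets have a ratio negligibly different from 1.

(ii) Fix a secret and a projection $\Pi$ onto a subspace of $W$ of dimension at most $h$. Under the normalized weight, $\|\Pi g\|^2\le k^{1-\alpha/3}$ except with negligible probability.

*Proof.* Let $P_W$ project onto $W$, and let $g_0$ be standard Gaussian on $W$. Since $\|\psi\|^2=\ell k$, integration over $g$ leaves a constant multiple of $\Pr[\psi\mid\sigma]\,e^{-F(\psi)}p(\psi)$, where
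$$p(\psi)=\mathbf EJ(g_0+C\lambda P_W\psi),$$
$$F(\psi)=C\|\theta\|\sqrt{\ell k}-C\theta^T\psi+\tfrac12C^2\lambda^2\|(I-P_W)\psi\|^2.$$
On the cube, $0\le F\le\tilde O(k)$. By Lemma 1(ii), $F\le\tilde O(\sqrt{hk})$ with probability at least $1/2$, for every secret.

The polynomial $p$ has degree at most $h$. To compare two of its values, integrate out the directions orthogonal to the difference of the two means. The values become $\mathbf Ef(g_1)$ and $\mathbf Ef(g_1+t)$. Here $f\ge0$ is univariate of degree at most $h$, $g_1$ is standard Gaussian, and $|t|\le2C\sqrt{\ell k}$. With $\hat f_j$ the orthonormal Hermite coefficients, (F2) gives
$$\mathbf Ef(g_1+t)=\sum_{j\le h}\hat f_j\frac{t^j}{\sqrt{j!}}\le(h+1)(6C\sqrt{\ell k})^h\,\mathbf Ef(g_1).$$
Thus $\max p\le e^{\tilde O(h)}\min p$ on the cube. For some $S=\tilde O(\sqrt{hk})$ with $S\ge2h$, it follows that
$$\mathbf E[e^{-F}p\mid\sigma]\ge e^{-S}\max p.\tag{19}$$

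By (F1), we can replace $e^{-F}$ by a polynomial in $F$ with error at most $e^{-2S}$. After multiplication by $p$, the degree in $\psi$ is $\tilde O(\sqrt{kS})=\tilde O(k^{1-\beta/80})<D$. By Lemma 1(i), the expectations in (19) for two secrets differ by at most $2e^{-2S}\max p$. This proves (i).

For (ii), use the reference law in which $\psi$ encodes $\sigma$ and $g=g_0+C\lambda P_W\psi$. The normalized weight has density $e^{-F}J(g)/\mathbf E[e^{-F}p\mid\sigma]$ with respect to this law. By (F2) and (19), its $L^2$ norm is at most $3^he^S\le e^{2S}$. Under the reference law, Lemma 1(ii) gives $\|\Pi g\|^2\le\tilde O(S)\le k^{1-\alpha/3}$, except with probability $e^{-6S}$. Apply the Cauchy-Schwarz inequality. ∎

Put $\tau=k^{-\beta/5}$. Column $i$ of a block $Y$ is *touched* if
$$\|Pe_i\|^2\ge\tau\quad\text{or}\quad\|P'Ye_i\|^2\ge\tau k.$$
This is determined by the transcript. By Lemma 1(ii), for any secrets and any unit vectors $u,u'$, the variable $u^TYu'$ is subgaussian with variance parameter $1+NC^2$. A union bound over nets of the two spheres shows that, except with negligible probability,
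$$\text{all blocks and their noise matrices have norm }\tilde O(\sqrt k).\tag{20}$$

Suppose that column $i$ is untouched. Put $\lambda=\|(I-P)e_i\|$, $\hat e=(I-P)e_i/\lambda$ and $W=\ker P'$. Let $\bar Y$ be the noiseless block with column $i$ replaced by zero. Write
$$Y=Y^\circ+g\hat e^T,\qquad g=(I-P')(Y-\bar Y)\hat e\in W.\tag{21}$$
Varying $g$ in $W$ keeps the data in $\mathcal F$, and $Y^\circ-\bar Y$ is orthogonal to this variation. Put $\theta=Y^\circ e_i$, so that $Ye_i=\theta+\lambda g$.

Given its codewords, the block has density proportional to $\exp(C\psi^TYe_i-\|Y-\bar Y\|_F^2/2)$, where $\psi$ is the codeword of column $i$. Condition on the transcript, all other codewords, $Y^\circ$ and the other blocks. By Lemma 5, the conditional law of $(\sigma,\psi,g)$ is proportional to (18) times the prior probability of $\sigma$ given the other codewords. Moreover, under (20),
$$\theta=P'Ye_i+(I-P')(Y-\bar Y)Pe_i,\qquad\|\theta\|^2\le\tilde O(\tau k)\le k^{1-\beta/6}.\tag{22}$$
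The bound on $\theta$ is determined by the conditioning data, and Lemma 6 applies whenever it holds.

The same description holds for several untouched columns in distinct blocks. Their factors in (18) multiply, with one common polynomial $J$. Lemma 6 applies to each column when the variables of the others are held fixed.

For $0\le j\le T$, let $\mathcal D_j$ be the distribution of Step 5 with (8) imposed only at the steps before $j$. Thus $\mathcal D_T$ is the actual distribution. Let $O_j(t)$ be the event that, after $t$ calls, all $d$ addressed columns of some active gate of step $j$ are touched.

**Lemma 7.** Let $j,t<T$. Consider an event that is disjoint from $O_j(t)$ and determined by $\pi_0,\dots,\pi_T$ and the first $t$ answers. Its probabilities under $\mathcal D_j$ and $\mathcal D_{j+1}$ differ negligibly.

*Proof.* Fix the states, and impose (8) in the $B$ active gates of step $j$ one at a time. Mix two consecutive distributions by a fair coin. Split the event according to the first untouched addressed column of the gate being changed.

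Any $d-1$ of the addressed secrets of this gate are jointly uniform under both distributions. So the codewords outside that column have the same joint law, and the coin affects only the conditional law of its secret. Condition as in (21). Whenever (22) holds, Lemma 6(i) shows that the conditional odds of the coin differ negligibly from 1. The bound (22) fails with negligible probability. Sum over the $d$ choices of column and the $B$ gates. ∎

**Lemma 8.** For $1\le j,t<T$, the event $O_j(t)\setminus O_{j-1}(t-1)$ has probability at most $k^{-2}$ under $\mathcal D_j$.

*Proof.* Fix a gate of step $j$, active or not. We bound the probability that $O_{j-1}(t-1)$ fails and all addressed columns of this gate are touched after call $t$. The idea is to locate the touched columns from a few linear measurements, which leave $\pi_j$ hidden.

Condition on $\pi_0,\dots,\pi_{j-1}$ and the first $t-1$ answers. In each active gate of step $j-1$, select the first untouched addressed column. Apply (21) to these columns, obtaining $g_1,\dots,g_B$. Let $X^\circ$ be the data with these components removed. Condition also on $X^\circ$ and on all unselected codewords. For each fixed selection, the prior law of the unselected codewords does not depend on $\pi_j$.

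The next call is now fixed. Move the terms containing $g_1,\dots,g_B$ in (16) to the right-hand side, and invert the system for $X^\circ$. Each moved term is a scalar multiple of a fixed vector, or of a fixed linear image of some $g_i$. So all solutions of this call lie in
$$\mathcal V+\operatorname{span}(L_1g_1,\dots,L_Bg_B),$$
where $\mathcal V$ and the linear maps $L_i$ are fixed by the conditioning, and $\dim\mathcal V\le\rho^{R_1}+B$.

Let $Y$ be a block of the fixed gate. It is determined by $X^\circ$. All its vectors $w$ through call $t$ lie in a space
$$\mathcal U=\mathcal V'+\operatorname{span}(L_1'g_1,\dots,L_B'g_B),\qquad\dim\mathcal U\le2Q,$$
with $\mathcal V'$ and the $L_i'$ fixed. The same holds for its vectors $w'$. Use the test vectors $v_i=e_i$ in the first case, and $v_i=Ye_i/\sqrt k$ in the second. A touched column satisfies $\|P_{\mathcal U}v_i\|^2\ge\tau$ in one of the two cases. Under (20),
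$$\|v_i\|=\tilde O(1),\qquad\sum_i\|P_{\mathcal U}v_i\|^2=\tilde O(Q).\tag{23}$$

For each of these $2d$ spaces, draw an independent Gaussian matrix $\Omega$ with $m_0=\lceil k^{1-\beta/2}\rceil$ rows and entries of variance $1/m_0$. By (F3), except with negligible probability, it preserves squared norms within a factor $1\pm O(k^{-\beta/4})$ on every $\mathcal U+\mathbb Rv_i$. Since $\|P_{\mathcal U}v\|^2=\|v\|^2-\operatorname{dist}(v,\mathcal U)^2$,
$$\big|\,\|P_{\Omega\mathcal U}\Omega v_i\|^2-\|P_{\mathcal U}v_i\|^2\big|\le\tilde O(k^{-\beta/4})\le\tau/4.$$
Let $Z_Y$ consist of the indices with $\|P_{\Omega\mathcal U}\Omega v_i\|^2\ge\tau/2$ in one of the two cases. Except with negligible probability, $Z_Y$ contains every touched column and, by (23),
$$|Z_Y|\le\tilde O(Q/\tau)\le k^{1-\beta/2}.\tag{24}$$

Now reveal the matrices $\Omega$. Reveal also the projection $\Pi_ig_i$ of each $g_i$ onto the sum of the row spaces of the $2d$ maps $\Omega L_i'$. These data determine every $\Omega\mathcal U$, and hence every $Z_Y$. The rank of $\Pi_i$ is at most $2dm_0\le k^{1-\beta/6}$. By Lemma 6(ii), all $\|\Pi_ig_i\|^2\le k^{1-\beta/18}$ except with negligible probability.

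After this revelation the weight again has the form (18). The space $W_i$ is replaced by $W_i\cap\ker\Pi_i$, and $\theta_i$ by $\theta_i+\lambda_i\Pi_ig_i$. The hypotheses of Lemma 6 hold with $\alpha=\beta/20$. Changing the $B$ selected secrets one at a time, Lemma 6(i) shows that every value of $\pi_j$ has conditional probability at most $2\cdot2^{-\ell}$.

Under (24), its $d$ addresses therefore all fall in the sets $Z_Y$ with probability at most $2k^{-\beta d/2}=2k^{-50}$. There are at most $k^3$ gates, and a union bound completes the proof. ∎

**Theorem 2.** Let $0\le a<1$ and $\varepsilon>0$. There is a constant $K=K(a,\varepsilon)$ such that, for all sufficiently large $n$, there is a distribution on problems (1) with the following properties.

1. The number $m$ and the vectors $b$ and $c=e$ are fixed. The real matrix $A$ has rank $m$, and $(e,0,e)$ lies on the central path.
2. Suppose that a randomized algorithm accesses $A$ only through at most $n^{(1-a)/3-\varepsilon}$ calls (3), each with at most $n^a$ right-hand sides. Then it estimates the optimal value within $n^{-K}$ with probability at most $1/2+o(1)$.

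The same bound holds for finding a feasible $(x,y,s)$ with $x^Ts\le n^{-K}$.

*Proof.* Put $R_1=\lfloor a(3R+117)/(1-a)\rfloor+1$ and $R_2=3R+R_1+117$. Then $R_1>aR_2$, and $R/R_2\to(1-a)/3$ as $R\to\infty$. Fix $R\ge100$ with $R/R_2>(1-a)/3-\varepsilon$.

Given $n$, take the largest admissible $q$ with $\rho^{R_2}\le n$. Then $n=O(\rho^{R_2})$. For large $n$, the algorithm makes at most $T-1$ calls, with at most $\rho^{R_1}$ right-hand sides each. Use the distribution $\mathcal D_T$, which has property 1 by Theorem 1. Our bounds are uniform over deterministic algorithms, so we may fix the random numbers of the algorithm and pad it to $T-1$ calls.

Let $p_j=\Pr_{\mathcal D_j}[O_j(j)]$. No column is touched initially, so $p_0=0$. Lemma 7, applied to the complement of $O_{j-1}(j-1)$, and Lemma 8 give
$$p_j\le p_{j-1}+2k^{-2}.$$
Thus $p_{T-1}=o(1)$.

Under $\mathcal D_{T-1}$, the bit $\bar\pi$ is independent of the data, so any guess of it is right with probability $1/2$. Apply Lemma 7 to the complement of $O_{T-1}(T-1)$, and to its intersection with the event of a correct guess. It follows that any guess is right with probability at most $1/2+o(1)$ under $\mathcal D_T$.

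Choose $K$ with $n^{-K}\le0.4/K_1$. By Theorem 1, an estimate within $n^{-K}$ determines $\bar\pi$, unless (9) fails. This proves property 2. A feasible point with gap at most $n^{-K}$ supplies such an estimate, namely $b^Ty$. ∎

Theorem 2 has a direct consequence for iteration bounds. Suppose that a method accesses $A$ only through $n^{o(1)}$ Newton systems and products per iteration. Suppose also that, on every problem with a centered start, it reduces the gap by a factor $2^L$ within $O(n^\gamma(L+\log n)^{O(1)})$ iterations, with probability at least $2/3$. Taking $L=O(\log n)$ shows that $\gamma\ge1/3$. This holds whatever its correctors, scalings, searches and neighborhoods may be.

The algorithm of [1] attains $\gamma=1/2$, and we have not determined the best exponent in $[1/3,1/2]$. The theorem does not cover methods that read all of $A$ or form a full inverse, such as [10].
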